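\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Gather}{\texttt{Gather}}
\newcommand{\MyPara}[1]{\smallskip\noindent\textbf{\textit{#1}}~~}

\title{Stale Activations Are Stale Weights:\\
A Short Convergence Proof for Asynchronous GNN Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Distributed training of a graph neural network (GNN) waits less when vertices may read old activations from their neighbors. The main theorem of the Dorylus paper (Thorpe et al., 2021) says that, under bounded staleness, the mean squared gradient over $N$ epochs is still $O(1/\sqrt N)$. Its proof follows the error up through the forward pass and then down through the backward pass.

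This paper gives a proof that estimates no activation error at all. Once every \emph{occurrence} of a weight in the gradient formula has its own variable, the stale gradient and the exact gradient are values of one fixed function at two nearby points. One Lipschitz estimate and one telescoping sum then give the Dorylus inequality, with the same step size and range of $N$, and without a warm-up. We cover both the hypotheses printed in the theorem and those used in its original proof. Like that proof, we need the loss to be bounded below, and we show that the statement is false otherwise.

\section{Introduction}
Each layer of a graph convolutional network (GCN)~\cite{kipf} begins with a \Gather, in which every vertex collects the activations of its neighbors. Dorylus~\cite{dorylus} lets \Gather{} use values that are up to $S$ epochs old. The resulting gradient is biased, so a convergence proof must show that the bias is small. Earlier analyses do this in two ways:
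\begin{itemize}
\item \emph{Error propagation} bounds the errors of the intermediate activations and gradients in turn. Dorylus adapts this method from Chen, Zhu, and Song~\cite{vr}, and later work follows a similar plan~\cite{pipegcn,sancus}. The estimates are elementary but long.
\item \emph{Higher-level assumptions}, such as Lipschitz continuity of the map from cached features to gradients~\cite{shao}, shorten the argument by granting part of what has to be shown.
\end{itemize}
Our goal is a short proof whose hypotheses stay at the level of the original ones.

\MyPara{Separating Occurrences.}
The \emph{first} question is \emph{how to compare the two gradients directly}. For delayed weight updates this is easy, because the stale gradient is the exact gradient of an older model. Asynchronous \Gather{} has no such model: the same weight can reach a vertex through two neighbors at two different ages. We therefore attach an age to each occurrence of a weight in the fully expanded gradient formula. Asynchrony then changes the inputs of the formula and leaves the formula itself alone.

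The \emph{second} question is \emph{how to turn the bias bound into a rate}. Here we use the standard step of completing the square, after which the bias appears only through its squared norm.

\MyPara{Results.}
Theorem~\ref{thm:main} (\S\ref{sec:guarantee}) is the Dorylus guarantee for every depth and every staleness bound. Lemma~\ref{lem:fixed} alone replaces the three propositions and two lemmas of the original proof, under that proof's assumptions. The printed theorem omits two of those assumptions, but it bounds the gradients over \emph{all} graphs and features. Lemma~\ref{lem:uniform} settles this version by showing that so strong a bound leaves no room for bias.

\paragraph{Key Takeaway.}
A stale activation is a formula in slightly older weights. It is enough to bound how far the weights move.

\section{Background}
Fix a graph on $n$ vertices with normalized adjacency matrix $\hat A$, feature matrix $X$, and labels $y_v$. An $L$-layer GCN has weights $W=(W^{(0)},\dots,W^{(L-1)})$, which we view as a vector with entries $W[1],\dots,W[D]$. We write $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_F$ for the Euclidean norm.

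\MyPara{Forward Pass.}
With $H^{(0)}=X$ and an entrywise activation $\sigma$, the network computes
\begin{equation}\tag{R1}
Z^{(l+1)}=\hat A H^{(l)}W^{(l)}\quad(0\le l<L),
\qquad
H^{(l)}=\sigma(Z^{(l)})\quad(0<l<L).
\end{equation}
The loss is $\Loss(W)=\frac1n\sum_v f(y_v,Z^{(L)}_v)$, where $Z^{(L)}_v$ is row $v$ of $Z^{(L)}$. As in~\cite{vr}, any output nonlinearity is part of the cost $f$. Unlabeled vertices have cost zero.

\MyPara{Backward Pass.}
Starting from the rows $E^{(L)}_v=\frac1n\nabla_z f(y_v,Z^{(L)}_v)$, backpropagation computes
\begin{equation}\tag{R2}
\begin{aligned}
E^{(l)}&=\sigma'(Z^{(l)})\odot\bigl(\hat A^{T}E^{(l+1)}(W^{(l)})^{T}\bigr) &&(0<l<L),\\
g^{(l)}&=(\hat AH^{(l)})^{T}E^{(l+1)} &&(0\le l<L),
\end{aligned}
\end{equation}
where $\odot$ is the entrywise product. The output is $g(W)=(g^{(0)},\dots,g^{(L-1)})$. For differentiable $\sigma$, the chain rule gives $g(W)=\nabla\Loss(W)$.

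\section{Proof Overview}
Consider two layers of width one, with weights $(a,b)$, and put $c=\hat AX$. In epoch $i$, the exact and the asynchronous outputs at vertex $v$ are
\[
\sum_u \hat A_{vu}\,\sigma(c_u a_i)\,b_i
\qquad\text{and}\qquad
\sum_u \hat A_{vu}\,\sigma(c_u a_{j(u)})\,b_i ,
\]
where $j(u)$ is the epoch of the value read from $u$. Give the $a$ in each summand its own name, and the two expressions become one function evaluated at two points. With step size $\gamma$, these points differ by $O(\gamma)$ in each coordinate.

The same holds for the whole gradient at any depth, so the bias is $O(\gamma)$. Since $N\gamma^2\le1$, the squared biases of an entire run add up to $O(1)$. Gradient descent tolerates an error of this size.

\section{Bounded Asynchrony}
\subsection{Asynchronous \Gather}
Epoch $i$ evaluates R1 and R2 with the weights $W_i$, with one change. In a product $\hat AH^{(l)}$ with $l\ge1$, each use of an entry of $H^{(l)}$ may read the value computed in any epoch $j\in[i-S,i]$. We call these choices the \emph{schedule}. Epochs $j\le0$ stand for the initial contents of the buffers. The output is $g_i=g_{AS}(W_i)$, and a run of length $N$ performs the updates
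\[
W_{i+1}=W_i-\gamma g_i\quad(1\le i\le N),
\qquad
\gamma=\min\{1/\rho,\,1/\sqrt N\}.
\]
This includes the model analyzed in~\cite{dorylus}, where each forward layer reads one entrywise mixture of recent activation matrices and a warm-up fills the buffers.

\subsection{Convergence Guarantee}\label{sec:guarantee}
Theorem~1 of~\cite{dorylus} has four hypotheses, with constants $\rho,G>0$:
\begin{enumerate}
\item[(1)] $\sigma$ is $\rho$-Lipschitz.
\item[(2)] Each $\nabla_z f(y,\cdot)$ is bounded and $\rho$-Lipschitz.
\item[(3)] No entry of $g_{AS}$, $g$, or $\nabla\Loss$ exceeds $G$ in absolute value.
\item[(4)] $|\Loss(V)-\Loss(W)-\langle\nabla\Loss(W),V-W\rangle|\le\frac\rho2\|V-W\|_F^2$ for all $V,W$.
\end{enumerate}
The statement and the proof in~\cite{dorylus} work in different settings, and we treat both.

\MyPara{Uniform Form.}
Hypothesis (3) holds for all $\hat A$, $X$, and $W$. This is the statement as printed.

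\MyPara{Fixed-Data Form.}
Hypothesis (3) is required only for the given data and only at the iterates. In addition:
\begin{enumerate}
\item[(5)] All iterates satisfy $\|W_i\|_\infty\le B$.
\item[(6)] $\sigma$ is differentiable, and $\sigma'$ is Lipschitz on bounded sets.
\end{enumerate}
The original proof uses both conditions. Its Lemmas~1 and~2 assume (5), and its proof of Lemma~2 treats $\sigma'$ as $\rho$-Lipschitz.

That proof also needs a lower bound on the loss, at the point where it replaces $\Loss(W_{N+1})$ by $\Loss(W^*)$. We write the bound as $\Loss(W_i)\ge\ell$. It is automatic for a nonnegative cost, and also under (5). The constants $G$, $B$, and $\ell$ do not depend on $N$.

\begin{theorem}\label{thm:main}
Assume (1)--(4), in either the uniform or the fixed-data form, and let all iterates have loss at least $\ell$. For every local minimizer $W^*$ there is a constant $K>0$ with the following property. For every $N>LS$, with $R$ uniform on $\{1,\dots,N\}$, the run of length $N$ satisfies
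\[
\mathbb E_R\|\nabla\Loss(W_R)\|_F^2\le
2\,\frac{\Loss(W_1)-\Loss(W^*)+K+\rho K}{\sqrt N}.
\]
The schedule and $W_1$ affect $K$ only through $G$, $B$, and $\ell$.
\end{theorem}
Appendix~\ref{sec:proof} contains the complete proof, which relies on no cited result.

\section{Evaluation}
We first compare the two proofs and then examine the hypotheses. The proof of Theorem~\ref{thm:main} does not use this section.

\subsection{Comparison with the Original Proof}
\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & Dorylus~\cite{dorylus} & This paper\\
\midrule
Matrix norms and mixing matrices & Propositions 1 and 2 & not needed\\
Activation error & Proposition 3, Lemma 1 (forward induction) & not needed\\
Gradient error & Lemma 2 (backward induction) & one Lipschitz estimate\\
Warm-up & $LS$ epochs with frozen weights & not needed\\
Descent & two error terms, bounded separately & one identity\\
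\bottomrule
\end{tabular}
\caption{The two proofs in the fixed-data form.}\label{tab:compare}
\end{table}

Table~\ref{tab:compare} lists the steps that disappear. The original forward induction carries two errors together: the gap between stale and exact activations, and the gap between stale activations of different epochs. Neither occurs in our proof. All the analysis across layers reduces to the fact that maps which are Lipschitz on bounded sets are closed under composition. We do not compute the resulting constant, since the theorem asks only that $K$ exist.

\subsection{Role of the Hypotheses}
\MyPara{The Lower Bound.}
It cannot be omitted, even in the uniform form. Take one vertex, so that $\hat A=(1)$, with two layers of width one, $\sigma\equiv1$, and the buffer initialized to $1$. Then $\Loss(a,b)=f(b)$. Choose $f'(b)=\max\{-1,1-|b|\}$. Hypotheses (1)--(4) hold with $\rho=G=1$, and $b=-1$ is a local minimizer. Yet a run started at $b=2$ has gradient norm $1$ forever.

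\MyPara{Condition (6).}
It cannot be omitted from the fixed-data form. Take a three-vertex path with features $2,0,-2$ and an isolated vertex with feature $0$. Label only the two vertices with feature $0$, and use two layers of width one. Let $\sigma(t)=5+\cos t-2\bar t$, where $\bar t$ is $t$ clipped to $[-\frac\pi2,\frac\pi2]$, and let R2 use right derivatives. Writing $\varphi,\psi$ for the two costs divided by $n=4$, we have
\[
\Loss(a,b)=\varphi(h(a)b)+\psi(6b),\qquad h(a)=2+(10+2\cos a)/\sqrt6 .
\]
Choose $\varphi,\psi$ smooth and compactly supported, with $\varphi'(h(\frac\pi2))=1$ and $\psi'(6)=-h(\frac\pi2)/6$. All activations lie in $[4-\pi,6+\pi]$, so all gradients vanish for large $|b|$. Moreover, $\Loss$ is smooth and periodic in $a$. Hence (1)--(4) hold for these data and all $W$.

At $(a,b)=(\frac\pi2,1)$, the $b$-component of $g$ is zero by construction. The $a$-component is a multiple of $\sigma'(\frac\pi2)-\sigma'(-\frac\pi2)=0$. A run that starts there and makes only fresh reads never moves, although $\partial_a\Loss=-2/\sqrt6$.

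\MyPara{Condition (5).}
We do not know whether bounded weights can be omitted from the fixed-data form. That stronger statement is neither made nor proved in~\cite{dorylus}.

\section{Related Work}
Three lines of work bear on our proof: stale activations in GNNs (\S\ref{sec:rel-gnn}), stale weights (\S\ref{sec:rel-weights}), and classical tools (\S\ref{sec:rel-tools}).

\subsection{GNN Training with Stale Activations}\label{sec:rel-gnn}
The theorem is due to Thorpe et al.~\cite{dorylus}, who modeled it on Theorem~2 of~\cite{vr}. GNNAutoScale~\cite{gas} bounds the error of historical embeddings, and SANCUS~\cite{sancus} bounds the errors of both embeddings and gradients. PipeGCN~\cite{pipegcn} and IGLU~\cite{iglu} also treat stale backward quantities, and they obtain $O(N^{-2/3})$ rates with other step sizes. We claim no better rate. Our contribution is to bound the bias without estimating any intermediate quantity. We know of no earlier proof of this theorem that does so.

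\subsection{Training with Stale Weights}\label{sec:rel-weights}
Bounding the drift of the weights by the delay times the step length is classical~\cite{bt}, and~\cite{vr,dorylus} use it too. Mania et al.~\cite{mania} simplify asynchronous analyses by treating asynchrony as a perturbation of the input.

The closest precedent for our viewpoint is the work of Xu, Huo, and Huang~\cite{dsp}. They give each block of a pipelined network one timestamp for the forward pass and one for the backward pass, and note that the gradient is exact when the versions agree. Ilin and Richt\'arik~\cite{ilin} likewise assemble a stale model from blocks of different ages. Asynchronous \Gather{} needs finer timestamps, since a single forward pass already uses several versions of the same weight.

\subsection{Classical Tools}\label{sec:rel-tools}
Letting the occurrences of a variable vary independently comes from interval analysis, and Lemma~\ref{lem:fixed} is analogous to Moore's linear bound on the width of an interval extension~\cite{moore}. The descent step is standard for biased gradients~\cite{biased}, and the random iterate goes back to~\cite{gl}. Rescaling weights to enlarge derivatives, as in Lemma~\ref{lem:uniform}, is familiar from~\cite{dinh}.

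\section{Conclusion}
Asynchronous \Gather{} evaluates the exact gradient formula on weights of mixed ages. This observation reduces the Dorylus guarantee to a bound on the drift of the weights and the usual descent argument.

\appendix
\section{Full Proof}\label{sec:proof}
Let $\delta_i=g_i-\nabla\Loss(W_i)$ be the bias in epoch $i$. The proof has two steps:
\begin{enumerate}
\item We find $M$, independent of $N$, with $\|\delta_i\|_F\le M\gamma$ for all $i>LS$. Lemma~\ref{lem:fixed} does this in the fixed-data form and Lemma~\ref{lem:uniform} in the uniform form. Each form needs only its own lemma.
\item We deduce Theorem~\ref{thm:main} by summing the descent inequality.
\end{enumerate}

\subsection{Lemma 1: Bias in the Fixed-Data Form}
\begin{lemma}\label{lem:fixed}
In the fixed-data form, $\|\delta_i\|_F\le\Lambda LSG\gamma$ for all $i>LS$, where $\Lambda$ depends only on the network, the cost, the data, and $B$.
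\end{lemma}
\begin{proof}
Substitute R1 and R2 repeatedly until each entry of $g(W)$ is a formula in constants and entries of $W$. Write out a shared subexpression anew each time it is used. Let $W[p_1],\dots,W[p_m]$ list all occurrences of weights in these formulas, with repetition. Replacing the $k$-th occurrence by a new variable $u_k$ defines a map $\Phi:\mathbb R^m\to\mathbb R^D$ with
\[
\nabla\Loss(W_i)=\Phi\bigl(W_i[p_1],\dots,W_i[p_m]\bigr).
\]

Now expand $g_i$ in the same way. An activation read from epoch $j$ was computed by the same rule R1, using $W_j$ and the reads of that epoch. We therefore reach the same formulas, with an epoch attached to each occurrence:
\[
g_i=\Phi\bigl(W_{j_1}[p_1],\dots,W_{j_m}[p_m]\bigr).
\]
During the expansion, the epoch changes only at a read of some $H^{(l)}$, where it drops by at most $S$. Nested reads have strictly decreasing $l$. Hence every epoch met lies in $[i-LS,i]$. Since $i>LS$, the initial buffers are never reached.

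The map $\Phi$ is a finite composition of sums, products, $\sigma$, $\sigma'$, and the maps $\nabla_zf(y_v,\cdot)$. Each of these is Lipschitz on bounded sets, by (1), (2), and (6). Such maps send bounded sets to bounded sets, so their compositions are again Lipschitz on bounded sets. Thus there is a $\Lambda$ with
\[
\|\Phi(u)-\Phi(u')\|_F\le\Lambda\|u-u'\|_\infty\qquad\text{for all }u,u'\in[-B,B]^m .
\]
Both argument lists above lie in this cube, by (5). By (3), each weight moves by at most $G\gamma$ per epoch, so the lists differ by at most $LSG\gamma$ in each coordinate.
\end{proof}

\subsection{Lemma 2: Bias in the Uniform Form}
The printed quantifier in (3) admits only degenerate networks. The fixed-data form is therefore the one that matters for training.

\begin{lemma}\label{lem:uniform}
In the uniform form, either $\sigma$ is constant or every $f(y_v,\cdot)$ is constant. In both cases $\delta_i=0$ for all $i>LS$.
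\end{lemma}
\begin{proof}
Apply (3) to the edgeless graph, $\hat A=I$. Replacing $(X,W^{(0)})$ by $(tX,W^{(0)}/t)$ multiplies $\nabla_{W^{(0)}}\Loss$ by $t$. Letting $t\to\infty$ shows that this gradient is always zero. So $\Loss$ equals its value at $W^{(0)}=0$, which does not involve $X$. The term of vertex $v$ in $\Loss$ depends on $X$ only through its own row $x$. Hence that term is constant in $x$, for every $W$.

We use the following observation. If $h(x)\in\mathbb R$ and $\phi:\mathbb R^c\to\mathbb R$ are continuous and nonconstant, then $x\mapsto\phi(h(x)z)$ is nonconstant for some $z\in\mathbb R^c$. Indeed, the range of $h$ is an interval, so it contains $r,s$ with $|r|<|s|$. If $\phi(rz)=\phi(sz)$ for all $z$, then $\phi(z)=\phi((r/s)^kz)\to\phi(0)$, and $\phi$ is constant.

Suppose that $\sigma$ and some $f(y_v,\cdot)$ are both nonconstant. Start with $h(x)=x_1$. Apply the observation $L-1$ times with $\phi=\sigma$ to choose the $(1,1)$ entries of $W^{(0)},\dots,W^{(L-2)}$. Apply it once more with $\phi=f(y_v,\cdot)$ to choose the first row of $W^{(L-1)}$. With all other weights zero, the term of $v$ is nonconstant in $x$, a contradiction.

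Now return to the given graph. If $\sigma$ is constant, old and fresh activations coincide, so $g_i=\nabla\Loss(W_i)$ for $i>LS$. If all costs are constant, both gradients are zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $M=\Lambda LSG$ in the fixed-data form and $M=0$ in the uniform form. In the first $LS$ epochs, (3) gives $\|\delta_i\|_F^2\le4DG^2$. Afterwards, the lemmas give $\|\delta_i\|_F^2\le M^2\gamma^2\le M^2/N$. Hence
\[
\sum_{i=1}^N\|\delta_i\|_F^2\le Q:=4LSDG^2+M^2 .
\]
Put $\Delta=\Loss(W_1)-\ell\ge0$ and $K=|\Loss(W^*)-\ell|+Q+DG^2$. The right-hand side of the theorem is then at least
\[
\frac{2\Delta+Q+\rho DG^2}{\sqrt N}.
\]

If $N<\rho^2$, then (3) bounds the left-hand side by $DG^2\le\rho DG^2/\sqrt N$, and we are done. Otherwise $\gamma=1/\sqrt N\le1/\rho$, and (4) gives
\[
\Loss(W_{i+1})-\Loss(W_i)
\le-\gamma\langle\nabla\Loss(W_i),g_i\rangle+\frac\gamma2\|g_i\|_F^2
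=\frac\gamma2\Bigl(\|\delta_i\|_F^2-\|\nabla\Loss(W_i)\|_F^2\Bigr).
\]
Summing over $i=1,\dots,N$ and using $\Loss(W_{N+1})\ge\ell$, we obtain
\[
\mathbb E_R\|\nabla\Loss(W_R)\|_F^2
=\frac1N\sum_{i=1}^N\|\nabla\Loss(W_i)\|_F^2
\le\frac{2\Delta}{\sqrt N}+\frac QN
\le\frac{2\Delta+Q}{\sqrt N}.\qedhere
\]
\end{proof}

\end{document}
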